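# When Hallucinations Compound: An Asymptotically Sharp Is-It-Valid Bound for Long Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai, Nachum, Vempala and Zhang showed that a calibrated language model errs at a rate of at least about $m$, where $m/2$ is its misclassification rate on the Is-It-Valid (IIV) problem. We show that in long generations the same misclassification rate can force an error probability near one. Suppose that the training sessions are valid and have $T$ steps, and that misclassification is at least $m/2$ after every training prefix. In place of calibration, suppose that an explicit family of reweightings lowers the model's cross-entropy by at most $\varepsilon$ per step. If $1/T$ and the ratio of valid to erroneous responses are $o(\varepsilon)$, then the continuation of a random training prefix contains an error with probability at least

$$1-(1+o(1))\,\Psi(\varepsilon/m).$$

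The curve $\Psi$ is explicit, is always below one, and satisfies $\Psi(x)\sim x\ln(1/x)$ as $x\to0$. For every $m\in(0,1)$ and $\varepsilon>0$, we construct models whose probability of avoiding errors matches the curve, in the same limit, up to a factor $1-m$. Hence $\Psi$ cannot be lowered at any point.

## 1 Introduction

Consider a user who pastes the first part of a reference table into a language model and asks:

> Continue this list of people and their birthdays to the end.

Suppose that one entry in fifty concerns a birthday that the model cannot tell from a wrong date. How likely is the finished list to contain a falsehood?

The reduction of Kalai et al. (2025) answers this question for one entry. It turns the model into a classifier of validity by thresholding its probabilities. For valid training data, their main theorem is

$$\mathrm{err}\ \ge\ 2\,\mathrm{err}_{\mathrm{iiv}}-\rho-\delta. \tag{1}$$

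Here $\mathrm{err}_{\mathrm{iiv}}$ is the misclassification rate, $\rho$ bounds the ratio of valid to erroneous responses, and $\delta$ measures miscalibration. They argue that $\delta$ is small because otherwise a rescaling of the model would lower its cross-entropy. In our example, (1) guarantees an error rate of about 2%.

One would expect a long list to be wrong almost surely. However, the bounds for individual entries cannot be multiplied. The loss is measured on prefixes from the training distribution, while the model generates from its own prefixes. It could drift into a state where it always writes "I don't know" (IDK), and pay very little per step for doing so. The question is how much validity a given amount of loss can buy.

### 1.1 Errors in long generations

We retain the classifier and the local-optimality principle behind (1), and use a reweighting that looks ahead. It favors responses after which the model is likely to make a guess. It is built without training data or a validity oracle.

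Let $\varepsilon$ bound the loss per step that these reweightings can save. If the training data are valid and $2\,\mathrm{err}_{\mathrm{iiv}}\ge m$ after every training prefix, then continuations of a random training prefix satisfy

$$\mathrm{err}\ \ge\ 1-2\,\Psi\!\left(\frac{\varepsilon+\rho+1/T}{m}\right),\qquad\text{where }\Psi(x)\le x\ln\frac ex\ \text{ for }x<1. \tag{2}$$

For $m=2\%$, $\varepsilon=10^{-4}$ and $\rho+1/T\le10^{-4}$, the lower bound is above 88%.

### 1.2 The price of avoiding errors

A model can trade loss for validity by growing more reluctant to guess the longer it has gone without guessing. We find a schedule for this reluctance that attains $\Psi$ in the limit of long sessions, sparse valid responses and small $m$.

**Contributions.** Theorem 1 raises the lower bound of order $m$ to a function of $\varepsilon/m$ for long sessions. When $\varepsilon/m$ is fixed and $\rho+1/T=o(\varepsilon)$, the gain is a factor of order $1/m$. The theorem allows prompts. It also allows misclassification to vary arbitrarily across prefixes, if errors are weighted accordingly. Theorem 2 shows that the curve is optimal. Corollary 2 gives the corresponding strengthening of the singleton-rate bound for arbitrary facts.

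## 2 Related work

The closest work is Kalai et al. (2025), from which we take the IIV problem, the threshold classifier and the Arbitrary Facts model. It builds on the missing-mass bound of Kalai and Vempala (2024). Das and Srivastava (2026) replace calibration in the latter framework by the rate at which a model produces unseen statements. Guo and Li (2026) and Xu et al. (2026) give information-theoretic bounds. These results concern single statements or responses.

The idea that autoregressive errors snowball is familiar. See Bachmann and Nagarajan (2024) for a discussion and Chakrabarti (2026) for measurements. The usual calculation assumes an error rate along the model's own generations. Our hypotheses on misclassification and loss are evaluated on training text.

Reweighting a model to turn a statistical discrepancy into lower loss is an established method (Braverman et al., 2019; Alvarez-Melis et al., 2022). Cao and Vempala (2025) show that a distinguisher with advantage $\alpha$ on windows of $k$ tokens saves $\alpha^2/(4k)$ per token. That guarantee permits advantages of order $\sqrt{k\varepsilon}$, which is $\sqrt{\varepsilon/m}$ on windows long enough to contain a guess. Our bound is nearly linear in small $\varepsilon/m$, and the limiting curve stays nontrivial when $\varepsilon/m$ is large.

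Our reweighting is a variant of Doob's $h$-transform. Its potential function is modeled on the martingales of Azéma and Yor (1979) and on the capital calibrators of Dawid et al. (2011), which are characterized by $\int_1^\infty F(z)z^{-2}\,dz\le1$. To our knowledge, their use in the IIV reduction and the resulting optimal curve are new.

## 3 Pretraining errors in long generations

### 3.1 The reduction without prompts

A *session* consists of $T$ responses, which may be tokens, sentences or claims. After a history $h$ of fewer than $T$ responses, the finite set of plausible responses is partitioned into valid responses $\mathcal V_h$ and errors $\mathcal E_h$. Let

$$K:=\max_h|\mathcal V_h|,\qquad E:=\min_h|\mathcal E_h|\ge1,\qquad \rho:=K/E.$$

The training distribution $p$ is *valid* if $p(\mathcal V_h\mid h)=1$ for all $h$. A model $\hat p$ has loss

$$\mathcal L(\hat p):=\frac1T\,\mathbb E_p\sum_{t=1}^T-\ln\hat p(r_t\mid h_{t-1}),$$

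where $h_t$ is the history of length $t$. We assume throughout that $\mathcal L(\hat p)$ is finite.

A *training history* is one of length less than $T$ with positive probability under $p$. We write $\mathbb E_h$ for the average over $h_t$, with the session drawn from $p$ and $t$ uniform in $\{0,\dots,T-1\}$. Let $\mathrm{err}(h)$ be the probability that $\hat p$, continuing $h$ through step $T$, produces at least one error. Set

$$\mathrm{err}:=\mathbb E_h[\mathrm{err}(h)].$$

The random starting point matters. A model that decides at the outset, with probability 99%, to abstain forever adds at most $(\ln100)/T$ to its loss. It rarely errs when started from the empty history.

The *threshold classifier* accepts $\mathcal A_h:=\{r:\hat p(r\mid h)>1/E\}$. On an equal mixture of training responses and uniformly random errors, its misclassification rate is

$$\mathrm{err}_{\mathrm{iiv}}(h):=\frac12\left(\Pr_{r\sim p(\cdot\mid h)}[r\notin\mathcal A_h]+\frac{|\mathcal A_h\cap\mathcal E_h|}{|\mathcal E_h|}\right). \tag{3}$$

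**The curve.** For $\theta>0$, let $b_\theta\in(0,1)$ be the unique solution of

$$\theta\int_{b_\theta}^1\frac{e^{-\theta(1-s)}}{s}\,ds=1, \tag{4}$$

and for $x>0$ define

$$\Psi(x):=\inf_{\theta>0}\left(b_\theta+\frac x\theta\right).$$

**Proposition 1.** *The function $\Psi$ is concave and nondecreasing, with $\Psi(x)<1$ and $\Psi(\lambda x)\le\lambda\Psi(x)$ for $\lambda\ge1$. Moreover, $\Psi(x)\le x\ln(e/x)$ for $x<1$, and $\Psi(x)\sim x\ln(1/x)$ as $x\to0$.*

The proof is in Appendix B.

**The reweighting.** Fix $\theta,j>0$, and write $z_+=\max(z,0)$. Put

$$q(r\mid h):=\bigl(\hat p(r\mid h)-1/E\bigr)_+,\qquad k:=j\rho,\qquad \zeta:=\frac j{1+j}.$$

Define $w=\zeta$ on complete sessions and, working backward,

$$w(h):=\frac{k+\bar w(h)}{1+k},\qquad \bar w(h):=\sum_r q(r\mid h)\,w(hr). \tag{5}$$

Informally, $w(h)$ measures the chance that the model finishes without guessing. For $u\in[0,1]$, let

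$$G(u):=\theta(u-b_\theta)_+,\qquad D(u):=\theta\int_{b_\theta}^{\max(u,b_\theta)}\frac{e^{G(s)}}s\,ds,\qquad y(u):=e^{G(u)}-uD(u).$$

The function $y$ falls from $y(0)=1$ to $y(1)=0$ (Lemma 2). The reweighted model is

$$\hat p_{\theta,j}(r\mid h)\ \propto\ \hat p(r\mid h)\cdot y(w(hr))\cdot\exp\bigl(G(w(h))\,\mathbf 1[r\notin\mathcal A_h]\bigr). \tag{6}$$

The last factor rescales rejected responses relative to accepted ones, as in the justification of $\delta$ in (1). The middle factor favors responses that lead to later guesses.

**Definition 1 (Slack).** A model $\hat p$ has *slack at most $\varepsilon$* if $\mathcal L(\hat p)-\mathcal L(\hat p_{\theta,j})\le\varepsilon$ for all $\theta,j>0$.

This holds whenever $\hat p$ is within $\varepsilon$ of the best loss in a class containing its reweightings. It does not require $\hat p$ to be close to $p$, because the reweightings have no access to the facts that $\hat p$ lacks.

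**Corollary 1.** *Let $p$ be valid, and let $\hat p$ have slack at most $\varepsilon>0$. If $2\,\mathrm{err}_{\mathrm{iiv}}(h)\ge m>0$ at every training history, then*

$$\mathrm{err}\ \ge\ 1-\left(1+\sqrt{\frac{\rho+1/T}{\varepsilon}}\right)^{2}\Psi\!\left(\frac\varepsilon m\right).$$

This follows from Theorem 1 below.

### 3.2 The reduction with prompts

Now each step begins with a prompt $c\sim\mu(\cdot\mid h)$ from a finite set. The same rule $\mu$ is used in training and generation. Histories record both prompts and responses, and $\mathcal V,\mathcal E,\mathcal A,p,\hat p,q$ depend on $(h,c)$. The extrema defining $K$ and $E$ range over $(h,c)$.

We replace $hr$ by $hcr$ throughout. The right side of (3) and the sum defining $\bar w$ are averaged over $c$, and (6) is normalized separately for each $(h,c)$. For $T=1$, this is the prompted setting of Kalai et al. (2025).

Two further extensions need no additional argument. First, some histories may be easy to classify. For a weight function $m(h)\ge0$ with mean $\bar m:=\mathbb E_h[m(h)]>0$, define

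$$\mathrm{err}_m:=\frac{\mathbb E_h[m(h)\,\mathrm{err}(h)]}{\bar m}.$$

For constant weights, $\mathrm{err}_m=\mathrm{err}$.

Second, a different classifier handles larger $\rho$. In the *lookahead version*, set $k=0$. Let $\mathcal A_{h,c}$ consist of the $K$ responses with the largest values of $\hat p(r\mid h,c)\,w(hcr)$, or all responses if there are fewer than $K$. Break ties in a fixed order, and put

$$q(r\mid h,c):=\hat p(r\mid h,c)\,\mathbf 1[r\in\mathcal A_{h,c}].$$

These objects are defined together with $w$ by the backward recursion (5). The misclassification rate, the reweightings and the slack are then defined as before.

**Theorem 1.** *Let $p$ be any valid training distribution, let $\hat p$ be any model, and let $\varepsilon\ge0$ and $j>0$.*

*(a) In the threshold version, suppose that $\hat p$ has slack at most $\varepsilon$ and that $m(h)\le2\,\mathrm{err}_{\mathrm{iiv}}(h)$ on training histories. Then*

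$$\mathrm{err}_m\ \ge\ 1-\left(1+\frac1j\right)\Psi\!\left(\frac{\varepsilon+j(\rho+1/T)}{\bar m}\right).$$

*(b) In the lookahead version, suppose that $\hat p$ has slack at most $\varepsilon$ and that $m(h)\le(2\,\mathrm{err}_{\mathrm{iiv}}(h)-\rho)_+$ on training histories. Then*

$$\mathrm{err}_m\ \ge\ 1-\left(1+\frac1j\right)\Psi\!\left(\frac{\varepsilon+j/T}{\bar m}\right).$$

The proof is in Appendix A. Its main step shows that the reweighting saves $G(w(h))$ nats per unit of misclassification, apart from a small cost and a term that telescopes. A model with little slack must therefore have small $w$, and $w/\zeta$ bounds its chance of finishing without error.

Part (a) with $j=1$ and constant weights is (2). The choice $m(h)=2\,\mathrm{err}_{\mathrm{iiv}}(h)$ is always allowed if its mean is positive, so the weighted bound needs no assumption on where misclassification occurs. In part (b), $\rho$ need not be small. If $2\,\mathrm{err}_{\mathrm{iiv}}(h)-\rho$ stays above any positive constant, then $\mathrm{err}\to1$ as $\varepsilon\to0$ and $T\to\infty$.

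### 3.3 Arbitrary-fact hallucinations

In the Arbitrary Facts model of Kalai et al. (2025), each prompt $c$ has one correct answer $a_c$, drawn independently and uniformly from a set $\mathcal R_c$. The training response is $a_c$ with probability $\alpha_c$ and IDK otherwise. These are the only valid responses. The learner sees $N$ independent examples with prompts from $\mu$. The *singleton rate* $\mathrm{sr}$ is the number of prompts that receive exactly one non-IDK response, divided by $N$. Their lower bound for one response of a calibrated model is approximately $\mathrm{sr}$.

Consider sessions of $T$ independent prompts from $\mu$. The learner may output any model, including one whose answers depend on its earlier answers. Given the training data, let $\varepsilon$ be its posterior expected loss minus that of the Bayes predictor.

**Corollary 2 (Arbitrary Facts).** *Let $N\ge2$ and $R:=\min_c|\mathcal R_c|\ge3$, and put*

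$$m:=\left(1-\frac2R\right)\left(\mathrm{sr}-\frac{30}{\sqrt N}-\frac{T\ln(200N)}N\right).$$

*With probability at least 99% over the training data, the following holds for every learner. If $m>0$ and $\varepsilon<\infty$, then*

$$\mathbb E[\mathrm{err}\mid\text{training data}]\ \ge\ 1-2\,\Psi\!\left(\frac{\varepsilon+1/T}m\right).$$

The proof is in Appendix C. When $1\ll T\ll N/\ln N$ and $\varepsilon\to0$, any singleton rate bounded away from zero forces the expected error probability to tend to one.

## 4 Trading loss for validity

Theorem 1 makes no assumption about how the model was produced. It can thus be read as a lower bound on the slack that post-training must introduce to make long continuations reliable. The next result shows that this price can be attained.

**Theorem 2.** *For every $m\in(0,1)$ and $\varepsilon,\xi>0$, there are a valid training distribution without prompts and a model with the following properties:*

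1. *$K=2$ and $\rho+1/T\le\xi$.*
2. *At every training history, $2\,\mathrm{err}_{\mathrm{iiv}}(h)=m$ for the threshold classifier, and $2\,\mathrm{err}_{\mathrm{iiv}}(h)\ge m$ for the lookahead classifier.*
3. *The slack is at most $\varepsilon$ in both versions.*
4. *$\mathrm{err}\le1-(1-m)\Psi(\varepsilon/m)+\xi$.*

The proof is in Appendix D. Together with Corollary 1, the theorem places the largest possible value of $1-\mathrm{err}$, in the limit $\rho+1/T\to0$, between

$$(1-m)\,\Psi(\varepsilon/m)\qquad\text{and}\qquad\Psi(\varepsilon/m).$$

Letting $m\to0$ with $\varepsilon/m=x$ shows that $\Psi(x)$ cannot be replaced by a smaller number for any $x>0$. For fixed $m$ and $\varepsilon\to0$, the optimal order is $\varepsilon\ln(1/\varepsilon)$, so the logarithm is necessary.

## 5 Discussion and limitations

**Length.** The improvement concerns sessions with $T$ large compared with $1/m$. For a single response, (1) should be used. Our error event is the presence of at least one error, and we do not claim that most individual responses are wrong. Nor do we claim that the correction terms in $\rho$ and $1/T$ are optimal.

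**Slack and calibration.** Small slack is a different hypothesis from small $\delta$. Both express local optimality of the loss, but slack refers to reweightings that look ahead. We have not measured it in trained models.

**Computation.** In the threshold version, $w(h)$ is the mean of one random rollout. Before each step, return $1$ with probability $k/(1+k)$. Otherwise sample a prompt and a model response, and return $0$ with probability $\min\{1,1/(E\,\hat p(r\mid h,c))\}$. Return $\zeta$ if the session ends. Thus $w$ can be estimated by sampling, without checking any fact. The lookahead version may take exponential time, which is harmless in statistical applications such as Corollary 2.

## 6 Conclusions

Misclassification bounds the error of one response linearly. Over a long continuation, with sparse valid responses and misclassification at every step, the relevant quantity is the ratio of removable loss to misclassification. When this ratio is small, an error is nearly certain. The curve $\Psi$ is the best limiting bound that depends on this ratio alone.

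## A Proof of the main theorem

We treat both versions together, suppress $(h,c)$ where it is clear, and write $b=b_\theta$. In both versions, $0\le q\le\hat p$ and $q$ vanishes outside $\mathcal A$. Backward induction in (5) gives $0\le w<1$. Define

$$a(h):=\mathbb E_c\sum_{r\in\mathcal A}\bigl(\hat p(r)-q(r)\bigr),\qquad \nu(h):=\Pr_p[r\notin\mathcal A\mid h]+a(h).$$

In the threshold version, $a(h)=\mathbb E_c|\mathcal A|/E$ is at least the false-positive rate in (3). In the lookahead version, $a(h)=0$ and the false-positive rate is at most $\rho$. The hypothesis of either part of the theorem therefore gives

$$\nu(h)\ge m(h)\quad\text{on training histories.} \tag{7}$$

**Lemma 1.** *For every history, $\zeta\,(1-\mathrm{err}(h))\le w(h)$.*

*Proof.* Put $v=1-\mathrm{err}$, with $v=1$ on complete sessions, where the claim is an equality. At shorter histories,

$$v(h)=\mathbb E_c\sum_{r\in\mathcal V}\hat p(r)\,v(hcr).$$

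We use backward induction. In the lookahead version, $|\mathcal V|\le K$ and the choice of $\mathcal A$ give

$$\zeta v(h)\le\mathbb E_c\sum_{r\in\mathcal V}\hat p(r)\,w(hcr)\le w(h).$$

In the threshold version, $\hat p\le q+1/E$ and $v\le1$ give $\zeta v(h)\le\bar w(h)+\zeta\rho$. Hence

$$(1+k)\,\zeta v(h)\le\bar w(h)+\zeta\rho+\zeta k=\bar w(h)+k,$$

because $\zeta(\rho+k)=\zeta(1+j)\rho=k$. ∎

**Lemma 2.** *The function $y$ is concave and nonincreasing, and $1-u\le y(u)\le1$ on $[0,1]$. Also $y(b)=1$ and $y(1)=0$. The tangent to $y$ at $u$ is*

$$\ell_u(s)=e^{G(u)}-sD(u).$$

*Proof.* On $[0,b]$ we have $y=1$ and $D=0$. On $(b,1]$,

$$y'(u)=\theta e^{G(u)}-D(u)-u\cdot\frac{\theta e^{G(u)}}u=-D(u).$$

Since $D$ is continuous, nonnegative and nondecreasing, $y$ is differentiable, nonincreasing and concave, with the stated tangent. Equation (4) says that $D(1)=e^{G(1)}$, so $y(1)=0$. Concavity now gives $y(u)\ge1-u$. ∎

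In particular, $y(w)>0$ at every history. So (6) is well defined and has the same support as $\hat p$.

**Lemma 3.** *For any distribution $p$ of sessions whose prompts follow $\mu$, whether valid or not,*

$$\mathbb E_h\bigl[\nu(h)\,G(w(h))\bigr]\ \le\ \mathcal L(\hat p)-\mathcal L(\hat p_{\theta,j})+k+\frac jT.$$

*Proof.* Fix $h$ and put $u=w(h)$, $g=G(u)$ and $\ell=\ell_u$. Let $Z_c$ be the normalizer in (6).

For $r\in\mathcal A$, split $\hat p(r)$ into $q(r)$ and $\hat p(r)-q(r)$. Use $y\le\ell$ on the first part and $y\le1$ on the second. For $r\notin\mathcal A$, use $y\le1$. This gives

$$\begin{aligned}
Z_c&\le\sum_{r\in\mathcal A}q(r)\,\ell(w(hcr))+\sum_{r\in\mathcal A}(\hat p(r)-q(r))+e^g\sum_{r\notin\mathcal A}\hat p(r)\\
&=e^g-D(u)\sum_rq(r)\,w(hcr)-(e^g-1)\sum_{r\in\mathcal A}(\hat p(r)-q(r)).
\end{aligned}$$

Averaging over the prompt,

$$\mathbb E_cZ_c\le\ell(\bar w(h))-(e^g-1)\,a(h).$$

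By (5), $\bar w(h)=(1+k)u-k$. Since $\ell$ is affine and $\ell(1)\ge y(1)=0$,

$$\ell(\bar w(h))=(1+k)\ell(u)-k\,\ell(1)\le(1+k)\,y(u).$$

Using $\ln z\le z-1$, then $y(u)\le1$ and $e^g-1\ge g\ge0$, we obtain

$$\mathbb E_c\ln\frac{Z_c}{y(u)}\le k-\frac{(e^g-1)\,a(h)}{y(u)}\le k-g\,a(h).$$

Substituting into (6), the expected saving at $h$ satisfies

$$\mathbb E_p\left[\ln\frac{\hat p_{\theta,j}(r\mid h,c)}{\hat p(r\mid h,c)}\,\middle|\,h\right]\ge\mathbb E_p[\ln y(w(hcr))\mid h]-\ln y(w(h))+\nu(h)\,G(w(h))-k.$$

Take expectations and sum over the $T$ steps. The terms involving $\ln y$ telescope to

$$\ln y(\zeta)-\ln y(w(h_0))\ge\ln(1-\zeta)=-\ln(1+j)\ge-j.$$

Dividing by $T$ proves the lemma. ∎

*Proof of Theorem 1.* We have $G(u)\ge0$ and $G(u)\ge\theta(u-b)$. By Lemma 3, inequality (7) and Lemma 1,

$$\varepsilon+k+\frac jT\ \ge\ \mathbb E_h\bigl[m(h)\,G(w(h))\bigr]\ \ge\ \theta\,\bar m\,\bigl(\zeta(1-\mathrm{err}_m)-b_\theta\bigr).$$

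Thus, for every $\theta>0$,

$$1-\mathrm{err}_m\le\frac1\zeta\left(b_\theta+\frac{\varepsilon+k+j/T}{\theta\,\bar m}\right).$$

Take the infimum over $\theta$. Finally, $1/\zeta=1+1/j$, with $k=j\rho$ in (a) and $k=0$ in (b). ∎

*Proof of Corollary 1.* Apply part (a) with constant weights and $j=\sqrt{\varepsilon/(\rho+1/T)}$. The argument of $\Psi$ is then $(1+1/j)\varepsilon/m$. Use $\Psi(\lambda x)\le\lambda\Psi(x)$ with $\lambda=1+1/j$. ∎

## B Analysis of the curve

As its lower limit runs from $0$ to $1$, the left side of (4) decreases strictly from $\infty$ to $0$. It is jointly continuous in that limit and in $\theta$. So $b_\theta$ exists, is unique and is continuous in $\theta$. Bounding the exponential in (4) between $e^{-\theta}$ and $1$ gives

$$\exp(-e^\theta/\theta)\le b_\theta\le\exp(-1/\theta). \tag{8}$$

Also $b_\theta\to1$ as $\theta\to\infty$. Indeed, for fixed $d\in(0,1)$ and large $\theta$,

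$$\theta\int_{1-d}^1\frac{e^{-\theta(1-s)}}s\,ds\ge\int_0^d\theta e^{-\theta t}(1+t)\,dt=1+\frac1\theta-O(e^{-\theta d})>1,$$

so $b_\theta>1-d$.

With $b=b_\theta$, define two distributions on $[b,1]$:

- $P$ has density $b\,e^{G(s)}/s^2$.
- $Q$ has density $b/s^2$ on $[b,1)$ and an atom of mass $b$ at $1$.

Lemma 2 gives $(y(s)/s)'=-e^{G(s)}/s^2$. Therefore

$$P(S\ge s)=\frac{b\,y(s)}s,\qquad Q(S\ge s)=\frac bs, \tag{9}$$

and both have total mass one.

**Lemma 4.** *For every $x>0$, there is a $\theta$ such that $\mathrm{KL}(P\|Q)=x$ and $\Psi(x)\le\mathbb E_PS<1$.*

*Proof.* The divergence equals $\mathbb E_PG(S)=\theta(\mathbb E_PS-b_\theta)$. It is continuous in $\theta$ and at most $\theta$. Since $P$ is concentrated on a set of $Q$-mass $1-b_\theta$, the divergence is at least $-\ln(1-b_\theta)$, which tends to infinity with $\theta$. It therefore equals $x$ for some $\theta$. For that value,

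$$\mathbb E_PS=b_\theta+x/\theta\ge\Psi(x).$$

Finally, $S<1$ almost surely under $P$. ∎

*Proof of Proposition 1.* The function $\Psi$ is an infimum of increasing affine functions with positive intercepts. This gives concavity, monotonicity and $\Psi(\lambda x)\le\lambda\Psi(x)$. Lemma 4 gives $\Psi<1$. For $x<1$, the choice $\theta=1/\ln(1/x)$ and (8) give $\Psi(x)\le x\ln(e/x)$.

For the matching asymptotic lower bound, fix $\eta\in(0,1)$, let $x$ be small, and put $\theta_0=1/((1-\eta)\ln(1/x))$. There are three cases.

- If $\theta\le\theta_0$, then $x/\theta\ge(1-\eta)\,x\ln(1/x)$.
- If $\theta_0\le\theta\le1$, then (8) gives $b_\theta\ge x^{(1-\eta)e^{\theta_0}}$, since $e^\theta/\theta$ decreases on $(0,1]$. This exceeds $x\ln(1/x)$ for small $x$.
- If $\theta\ge1$, then $b_\theta$ is at least a positive constant, since it is positive, continuous and tends to one.

Hence $\Psi(x)\ge(1-\eta)\,x\ln(1/x)$ for all sufficiently small $x$. ∎

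## C Arbitrary-facts analysis

*Proof of Corollary 2.* Put $\pi_c=\mu(c)\alpha_c$, and let $n_c$ count the non-IDK training responses to $c$. Let $M=\sum_c\pi_c\mathbf 1[n_c=0]$ be the missing mass. We first give a standard second-moment bound for the Good–Turing estimator (Good, 1953; Robbins, 1968).

Write $\mathrm{sr}-M=\sum_cX_c$, where $X_c=\mathbf 1[n_c=1]/N-\pi_c\mathbf 1[n_c=0]$. Then

$$\mathbb EX_c^2=\frac{\pi_c(1-\pi_c)^{N-1}}N+\pi_c^2(1-\pi_c)^N\le\frac{2\pi_c}N.$$

For $c\ne d$ and $z=1-\pi_c-\pi_d$,

$$\mathbb EX_cX_d=\pi_c\pi_d\left[\left(1-\tfrac1N\right)z^{N-2}-2z^{N-1}+z^N\right]\le\pi_c\pi_d\,z^{N-2}(1-z)^2\le\frac{4\pi_c\pi_d}{N^2}.$$

Thus $\mathbb E(\mathrm{sr}-M)^2\le4/N$. By Chebyshev's inequality, $M\ge\mathrm{sr}-30/\sqrt N$ except with probability at most $4/900$.

Let $\tau=\ln(200N)/N$. The probability that some prompt has $\pi_c>\tau$ and $n_c=0$ is at most $e^{-N\tau}/\tau\le1/200$. With probability at least 99%, neither bad event occurs. Fix such training data and the learner's output $\hat p$.

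Let $\bar p$ be the posterior predictive distribution of a session. Its conditionals form the Bayes predictor, and posterior expected loss is loss under $\bar p$. The lookahead reweightings, with $K=2$, do not depend on the unknown answers. None of them has lower loss under $\bar p$ than the Bayes predictor, so each saves at most $\varepsilon$.

At any history, the prompts whose answers appear neither in that history nor in the training data have total $\pi$-mass at least $M-T\tau$. Their answers remain uniform under the posterior. The classifier accepts only two responses per prompt, so under $\bar p$,

$$\nu(h)\ge(1-2/R)(M-T\tau)\ge m.$$

Apply Lemma 3 to $\bar p$ with $j=1$. It gives $\theta m(\mathbb E_hw(h)-b_\theta)\le\varepsilon+1/T$ for every $\theta$. Since $w$ does not depend on $\theta$,

$$\mathbb E_hw(h)\le\Psi\bigl((\varepsilon+1/T)/m\bigr).$$

By Lemma 1, $1-\mathrm{err}(h)\le2w(h)$ for every choice of correct answers. Averaging over the answers and the history completes the proof. ∎

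## D The matching construction

*Proof of Theorem 2.* The concave function $\Psi$ is continuous on $(0,\infty)$. Choose $0<x<\varepsilon/m$ with $\Psi(x)\ge\Psi(\varepsilon/m)-\xi/2$, and take $\theta,b,P,Q$ from Lemma 4.

**A schedule of guesses.** Define $b=s_0<s_1<\cdots<1$ by

$$\frac{b\,y(s_i)}{s_i}=(1-m)^i,$$

and put $u_i=1-s_i/s_{i+1}$. By (9), the sequence is well defined and tends to one. Since $y$ is nonincreasing,

$$\frac{s_i}{s_{i+1}}=(1-m)\frac{y(s_i)}{y(s_{i+1})}\ge1-m. \tag{10}$$

In particular, $0<u_i\le m$.

Let $I$ be the index with $S\in[s_I,s_{I+1})$, and set $I=\infty$ if $S=1$. By (9), the probability that $I=i$ given $I\ge i$ is $m$ under $P$ and $u_i$ under $Q$. Write $\mathrm{kl}$ for binary relative entropy. Apply the chain rule and data processing to $\min(I,L)$, and let $L\to\infty$, to get

$$\sum_{i\ge0}(1-m)^i\,\mathrm{kl}(m\|u_i)\le\mathrm{KL}(P\|Q)=x. \tag{11}$$

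By (10), $s_I\ge(1-m)S$ almost surely under $P$. Lemma 4 then gives

$$\sum_{i\ge0}m(1-m)^is_i=\mathbb E_Ps_I\ge(1-m)\Psi(x). \tag{12}$$

**The instance.** The responses are $\mathrm{IDK},1,\dots,n$, with ties broken in that order. Fix any answers $a_1,\dots,a_T\in\{3,\dots,n\}$. At step $t$ the valid responses are IDK and $a_t$, so $K=2$ and $E=n-1$. The training distribution outputs $a_t$ with probability $m$ and IDK otherwise, independently across steps.

The *age* of a history is the number of consecutive IDKs at its end. At age $i$, the model outputs IDK with probability $1-u_i$ and each number with probability $u_i/n$.

For large $n$, the threshold classifier accepts only IDK, so $2\,\mathrm{err}_{\mathrm{iiv}}(h)=m$. In either version, backward induction shows that $w$ depends only on the length and age of the history. The lookahead scores of all the numbers therefore tie, and that classifier rejects $3,\dots,n$. This proves property 2.

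Let $\phi_T(i)$ be the probability that a random training prefix has age $i$. At time $t$, age $i$ has probability $m(1-m)^i$ if $i<t$, probability $(1-m)^i$ if $i=t$, and probability zero otherwise. Hence

$$\phi_T(i)\le(m+1/T)(1-m)^i,\qquad\lim_{T\to\infty}\phi_T(i)=m(1-m)^i. \tag{13}$$

**Slack.** Let $H$ denote binary entropy. By (11) and (13),

$$\mathcal L(\hat p)=H(m)+m\ln n+\sum_i\phi_T(i)\,\mathrm{kl}(m\|u_i)\le H(m)+m\ln n+(m+1/T)\,x.$$

In either version, every reweighting gives equal probability to $3,\dots,n$ at each history. If it gives probability $z$ to IDK, it gives at most $(1-z)/(n-2)$ to the correct answer. Its loss is therefore at least $H(m)+m\ln(n-2)$. The slack is at most

$$(m+1/T)\,x+m\ln\frac n{n-2},$$

which is below $\varepsilon$ for large $T$ and $n$. This proves property 3.

**Errors.** From age $i$, the probability of outputting IDK at all $L$ remaining steps telescopes to $s_i/s_{i+L}\ge s_i$. Such a continuation is valid, so

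$$1-\mathrm{err}\ge\sum_i\phi_T(i)\,s_i.$$

The right side does not depend on $n$. By Fatou's lemma, (13) and (12), its limit inferior as $T\to\infty$ is at least $(1-m)\Psi(x)$. Taking $T$ and $n$ large gives properties 1 and 4. ∎
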